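# Limits of convexification for diagonal plus rank-one quadratics with constrained indicator variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Gómez and Küçükyavuz gave ideal formulations for separable and for rank-one convex functions of $p$ variables whose indicators obey arbitrary constraints. We show that their results do not extend, even approximately, to the simplest sum of the two, $\|\beta\|^2+(\mathbf 1^\top\beta)^2$. For every fixed $\varepsilon\in(0,1)$ and all large $p$, there are totally unimodular constraints under which every semidefinite formulation that approximates the convex envelope within a factor $p^{1-\varepsilon}$ has size at least $\exp(p^{\varepsilon/250})$. The perspective reformulation already achieves the factor $p+1$. For strong hierarchy with all pairwise interactions, we rule out the factor $p^{1/600}$ at sizes below $\exp(p^{1/125})$. Under a cardinality constraint, by contrast, every fixed factor above one is achievable in polynomial size. The lower bounds are unconditional and concern formulations that do not depend on the indicator costs.

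## 1 Introduction

Let $Q\subseteq\{0,1\}^p$ be nonempty and let $F$ be a convex quadratic form. This paper concerns convex relaxations of

$$Z_Q(F)=\{(z,\beta,t)\in Q\times\mathbb R^p\times\mathbb R \mid F(\beta)\le t,\ \beta_i(1-z_i)=0\ \ \forall i\in[p]\}.$$

Our main object is

$$Z_Q:=Z_Q(F_0),\qquad F_0(\beta)=\|\beta\|^2+(\mathbf 1^\top\beta)^2 .$$

In sparse regression, $F_0$ is the quadratic part of a ridge penalty plus the loss of one observation. The set $Q$ expresses requirements such as sparsity or hierarchy.

Wei, Gómez and Küçükyavuz [23] describe the closed convex hull for each of the two summands of $F_0$ and every $Q$. The separable term needs only $\operatorname{conv}(Q)$, and the rank-one term also needs $\operatorname{conv}(Q\setminus\{\mathbf 0\})$. If $\operatorname{conv}(Q)$ has polynomially many facets, both hulls have formulations of polynomial size. For general quadratics they combine such terms in a semidefinite relaxation, which they test under strong hierarchy.

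Later work adds sign restrictions [18] and treats low-rank functions with unconstrained indicators [11]. For arbitrary convex quadratics, the hull has been reduced to one semidefinite constraint and an auxiliary polytope, which may be complicated [22]. These results leave open how close a small formulation can come to the hull of a sum when $\operatorname{conv}(Q)$ itself is easy. We measure this as follows.

**Definition 1.** A set $R$ has *size* at most $r$ if it is the projection of the solution set of linear equations and one linear matrix inequality of order $r$. For $\rho\ge1$, it is a *$\rho$-relaxation* of $Z_Q(F)$ if $Z_Q(F)\subseteq R$ and

$$(z,\beta,t)\in R\ \Longrightarrow\ (z,\beta,\rho t)\in\operatorname{cl\,conv}Z_Q(F).$$

Ideal formulations have $\rho=1$. A linear inequality contributes $1$ to the size, and a conic quadratic constraint in $p$ variables contributes $O(p)$. Since $\|\beta\|^2\le F_0(\beta)\le(p+1)\|\beta\|^2$, Theorem 3 of [23] shows that

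$$z\in\operatorname{conv}(Q),\qquad t\ge\sum_i\beta_i^2/z_i \tag{1}$$

is a $(p+1)$-relaxation of $Z_Q$, although it ignores the rank-one term.

Lower bounds for semidefinite formulations of explicit problems begin with Lee, Raghavendra and Steurer [13]. Exponential or nearly exponential bounds are now known for the matching polytope [15], and for constant-factor approximation of constraint satisfaction and stable set problems [12, 16]. We need factors close to $p$, with an easy underlying polytope. We know of no earlier bound of this kind for convex quadratics with indicators.

**Our contributions.** We prove the following, with the lower bounds holding for large $p$.

- For suitable totally unimodular constraints, a $\rho$-relaxation of $Z_Q$ needs size $\exp((p/\rho)^{1/250})$, provided $\rho\le p\exp(-50\sqrt{\log p\log\log p})$ (Theorem 1). So in the worst case no polynomial-size formulation improves the guarantee of (1) by more than $p^{o(1)}$.
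- For every diagonal plus rank-one form and $4\le\rho\le p$, the factor $\rho$ is achievable with size $\exp(O(p/\rho))$ times a polynomial in $p$ and the size of a linear formulation of $\operatorname{conv}(Q)$ (Proposition 1). Thus Theorem 1 is sharp apart from the constant $1/250$.
- For the hierarchy constraints used in the experiments of [23], the factor $p^{1/600}$ needs size $\exp(p^{1/125})$ (Theorem 2).
- For a cardinality constraint, $Z_Q$ has a $(1+\varepsilon)$-relaxation of size $p^{O(1/\varepsilon)}$ for every $\varepsilon\in(0,1)$ (Proposition 3). The obstruction therefore comes from the interaction of the function with the constraints.

Several ingredients are borrowed. The functional in §2.3 is that of Grigoriev, Schoenebeck and Tulsiani [10, 17, 21]. Theorem 1 uses conflict graphs [8] and randomized graph products [2], in the spirit of Feige's reduction to balanced biclique [7]. Theorem 2 uses a graph of the kind introduced for densest $k$-subgraph in [3]. The passage to formulation size follows the plan of [13], with a pattern-matrix encoding [19]. Obtaining Fourier decay from matrix square roots is an idea of the recent work cited above, in particular of Kothari and Lin [12]. The theorems of [12, 16] require a negative value that survives noise. Our test functions tolerate almost none, so Appendix A proves the noise-free version that we need.

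**Notation.** We write $[p]=\{1,\dots,p\}$ and use $\circ$ for the entrywise product. Logarithms are natural unless marked otherwise. Coordinate $i$ is *active* in $z$ if $z_i=1$. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|\cdot\|_F$ is the associated norm. Expectations over finite sets are uniform.

## 2 Approximate convexification of $Z_Q$

### 2.1 An upper bound for arbitrary constraints

We use the standard disjunctive formulation [5]. Given formulations of finitely many nonempty convex sets, it describes a set between the convex hull and the closed convex hull of their union. Its size is linear in their total size.

**Proposition 1.** *Let $F(\beta)=\beta^\top D\beta+(h^\top\beta)^2$ with $D\succeq0$ diagonal. Suppose $\operatorname{conv}(Q)$ has a linear extended formulation with $m_Q$ inequalities. For every $J\in[p]$, the set $Z_Q(F)$ has a conic quadratic $4J$-relaxation of size $O(J^2\,4^{\lceil p/J\rceil}(p+m_Q))$.*

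*Proof.* Partition $[p]$ into blocks $V_1,\dots,V_J$ of at most $\lceil p/J\rceil$ elements. Let $Z'$ consist of the points of $Z_Q(F)$ whose $\beta$ is supported on at most two blocks. Split $Z'$ according to these blocks and the values of $z$ on them. The convex hull of each nonempty piece is the product of a face of $\operatorname{conv}(Q)$ and a quadratic epigraph. This gives a set $H$ of the stated size with $\operatorname{conv}Z'\subseteq H\subseteq\operatorname{cl\,conv}Z'$. It remains to show that $R=\{(z,\beta,t)\mid(z,\beta,4Jt)\in H\}$ contains $Z_Q(F)$.

Take $(z,\beta,t)\in Z_Q(F)$. Let $\beta^j$ agree with $\beta$ on $V_j$ and vanish elsewhere. Put $s_j=h^\top\beta^j$, $s=\sum_js_j$ and $q_j=(\beta^j)^\top D\beta^j$. If all $s_j$ vanish, set $\gamma^j=\beta^j$, so that $\sum_jF(\gamma^j)=F(\beta)$. Otherwise choose $l$ minimizing $q_l/s_l^2$ subject to $s_l\ne0$, and set

$$\gamma^j=\beta^j+\frac{s/J-s_j}{s_l}\,\beta^l .$$

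Then $h^\top\gamma^j=s/J$. Since $\sum_j(s_j-s/J)^2\le\sum_js_j^2$,

$$\sum_jF(\gamma^j)\le \frac{s^2}{J}+2\sum_jq_j+2\frac{q_l}{s_l^2}\sum_js_j^2\le4F(\beta).$$

In both cases $\sum_j\gamma^j=\beta$. The points $(z,J\gamma^j,J^2F(\gamma^j))$ lie in $Z'$, and their average is $(z,\beta,t')$ with $t'\le4Jt$. Hence $(z,\beta,4Jt)\in\operatorname{conv}Z'$. ∎

In particular, the factor $O(p/\log p)$ is achievable in polynomial size whenever $m_Q$ is polynomial.

### 2.2 A criterion for lower bounds

Let $\Gamma=\Gamma_1\times\dots\times\Gamma_M$, where each $\Gamma_i$ is a nonzero finite vector space over $\mathbb F_2$. We call $i\in[M]$ a *node* and the elements of $\Gamma_i$ its *labels*.

A function on $\Gamma$ has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ nodes. A *pseudo-expectation of level $d$* is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2d$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\varphi^2\ge0$ whenever $\varphi$ has degree at most $d$.

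Put

$$\Lambda=\log_2\sum_i|\Gamma_i|,\qquad g_i=\lceil1200\,|\Gamma_i|\,\Lambda\rceil .$$

We use three further terms.

- The *slots* of node $i$ are the triples $(i,x_i,\tau_i)$ with $x_i\in[g_i]$ and $\tau_i\in\Gamma_i$.
- A *table* $\sigma$ is a family of maps $\sigma_i:[g_i]\to\Gamma_i$. It gives the slot $(i,x_i,\tau_i)$ the label $\sigma_i(x_i)+\tau_i$.
- A *selection* $(x,\tau)$ picks one slot of every node. Together with a table, it determines the labeling $\sigma(x)+\tau\in\Gamma$.

Tables will index objective functions, and selections will index feasible points.

**Proposition 2.** *Let $f:\Gamma\to\mathbb R$ have degree at most $2d$. Suppose that $f(\sigma(x)+\tau)=\langle A_\sigma,B_{x,\tau}\rangle$ for all tables and selections, where the matrices are positive semidefinite of order $r$. Then every pseudo-expectation of level $d$ satisfies*

$$\tilde{\mathbb E}f\ge-3r^2\,2^{-d}\max f .$$

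The proof is in Appendix A. To connect it with $Z_Q$, define

$$\operatorname{gain}_b(z)=\min_{y\in\mathbb R}\Big\{y^2+\sum_iz_i(b_i-y)^2\Big\}.$$

On $Z_Q$ we have $-(\mathbf 1^\top\beta)^2\le y^2-2y\mathbf 1^\top\beta$ and $2(b_i-y)\beta_i-\beta_i^2\le z_i(b_i-y)^2$. Adding these gives

$$2b^\top\beta-t\le\operatorname{gain}_b(z)\qquad\text{on }Z_Q. \tag{2}$$

Now let $b\in\{0,\pm1\}^p$. Let $n_+(z)$, $n_-(z)$ and $n_0(z)$ count the active coordinates with $b_i=1$, $-1$ and $0$. Taking $y=0$ and $y=\pm1$ gives

$$\operatorname{gain}_b(z)\le p,\qquad \operatorname{gain}_b(z)\le1+n_0(z)+4\min\{n_+(z),n_-(z)\}. \tag{3}$$

A good relaxation must therefore recognize when many coordinates of both signs cannot be active together.

**Lemma 1.** *Let $\tilde{\mathbb E}$ be a pseudo-expectation of level $d$, and let $\phi:\Gamma\to\mathbb R$ have degree at most $2d$. Let $b\in\{0,\pm1\}^p$, $K\ge0$ and $P,\rho\ge1$. Suppose there are vectors $a_\sigma\in\mathbb R^p_+$ and points $z_{x,\tau}\in Q$ such that*

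1. *$\operatorname{gain}_b(z)\le K+a_\sigma^\top z$ for all $z\in Q$ and all $\sigma$;*
2. *$n_+(z_{x,\tau})=n_-(z_{x,\tau})=P$ and $a_\sigma^\top z_{x,\tau}=\phi(\sigma(x)+\tau)$ for all $\sigma,x,\tau$;*
3. *$\rho(K+\tilde{\mathbb E}\phi)\le P$ and $\rho(K+\max\phi)\le p^3$.*

*Let $R\supseteq Z_Q$ have size at most $r$, where $3(r+1)^2p^3<2^d$. Then for some $\sigma$ the function*

$$\ell_\sigma(z,\beta,t)=t-2b^\top\beta+\rho(K+a_\sigma^\top z)$$

*is negative somewhere on $R$, and $R$ is not a $\rho$-relaxation of $Z_Q$.*

*Proof.* Suppose every $\ell_\sigma$ is nonnegative on $R$. We use the usual factorization argument [9]. Restrict the matrix inequality to the smallest face of the semidefinite cone containing its feasible values, so that it becomes strictly feasible. By conic duality, $\ell_\sigma$ equals a nonnegative constant plus the inner product of the constraint matrix with a positive semidefinite matrix. Hence $\ell_\sigma(w)=\langle A_\sigma,B_w\rangle$ for $w\in R$, with positive semidefinite factors of order $r+1$.

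For $z=z_{x,\tau}$, the point $(z,b\circ z,2P)$ lies in $Z_Q$ because $\mathbf 1^\top(b\circ z)=0$. At this point $\ell_\sigma$ equals $f(\sigma(x)+\tau)$, where $f=-2P+\rho(K+\phi)$. Condition 3 gives $\tilde{\mathbb E}f\le-1$ and $\max f\le p^3$. This contradicts Proposition 2 and proves the first claim.

For the second, note that $Z_Q$ is invariant under $(z,\beta,t)\mapsto(z,\beta/\rho,t/\rho^2)$. If $R$ were a $\rho$-relaxation, then $(z,\beta,t)\in R$ would imply $(z,\beta/\rho,t/\rho)\in\operatorname{cl\,conv}Z_Q$. By (2) and condition 1, the inequality $2b^\top\beta-t\le K+a_\sigma^\top z$ is valid for this hull. So every $\ell_\sigma$ would be nonnegative on $R$. ∎

### 2.3 A random system of equations

Both lower bounds start from the same system. Let $n$ be large, and put

$$m=\lfloor n^{1.1}\rfloor,\qquad d=\lfloor n^{0.02}\rfloor .$$

Let $q$ be a power of two. Let $\pi_1,\dots,\pi_k\in\mathbb F_q^\kappa$ be pairwise linearly independent, with $2\le k\le n^{0.02}$.

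The nodes are $m$ *checks* $c$, with labels $u_c\in\mathbb F_q^\kappa$, and $kn$ *symbols* $v\in[k]\times[n]$, with labels $u_v\in\mathbb F_q$. For every $c\in[m]$ and $j\in[k]$, draw $v(c,j)\in\{j\}\times[n]$ and $e_{cj}\in\mathbb F_q$ uniformly and independently. Write $\psi_{cj}(\xi)=\pi_j^\top\xi+e_{cj}$. The equations are

$$u_{v(c,j)}=\psi_{cj}(u_c),\qquad c\in[m],\ j\in[k]. \tag{4}$$

**Lemma 2.** *With probability $1-o(1)$, there is a pseudo-expectation of level $d$ that vanishes on the indicator functions of the following events:*

- *$u_{v(c,j)}\ne\psi_{cj}(u_c)$, for any $c,j$;*
- *$\psi_{cj}(u_c)\ne\psi_{c'j}(u_{c'})$, for any $c,c',j$ with $v(c,j)=v(c',j)$.*

*Proof.* Fix $l\le16d$ checks and expose their $kl$ symbols in turn. Each repeats an earlier one with probability at most $l/n$. So more than $5l/4$ repeats occur with probability at most $(kl^2/n)^{5l/4}\le n^{-1.125\,l}$. There are at most $n^{1.1\,l}$ sets of $l$ checks. Hence, with probability $1-o(1)$, every set of $l\le16d$ checks has at most $5l/4$ repeats. In that case at most $5l/2$ of its pairs $(c,j)$ share their symbol with another of its pairs. Assume this from now on.

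For $\lambda\in\mathbb F_q^{m\times k}$, let $|\lambda|$ be the number of nonzero rows, and put

$$\partial\lambda(u)=\sum_{c,j}\lambda_{cj}\big(u_{v(c,j)}+\pi_j^\top u_c\big),\qquad e(\lambda)=\sum_{c,j}\lambda_{cj}e_{cj}.$$

The *weight* of a linear form is the number of nodes on which it depends. We claim that

$$|\lambda|\le16d\ \Longrightarrow\ \operatorname{weight}(\partial\lambda)\ge|\lambda|/4. \tag{5}$$

Let $l=|\lambda|$, and suppose $\partial\lambda$ depends on $l'$ checks. Each of the other $l-l'$ nonzero rows is a linear dependence among the $\pi_j$, so it has at least three nonzero entries. Thus $\lambda$ has at least $3l-2l'$ nonzero entries, and $\partial\lambda$ depends on at least $l/2-2l'$ symbols. Since $l'+\max\{0,\,l/2-2l'\}\ge l/4$, (5) follows.

The characters of $\Gamma$ are $\chi_\varphi=(-1)^{\operatorname{Tr}\varphi}$, where $\varphi$ is an $\mathbb F_q$-linear form and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. For $\varphi$ of weight at most $2d$, define

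$$\tilde{\mathbb E}\chi_\varphi=\begin{cases}(-1)^{\operatorname{Tr}e(\lambda)}&\text{if }\varphi=\partial\lambda\text{ with }|\lambda|\le8d,\\ 0&\text{otherwise.}\end{cases}$$

By (5), such a $\lambda$ is unique. In particular $\tilde{\mathbb E}1=1$.

Call two forms of weight at most $d$ equivalent if their sum is $\partial\lambda$ with $|\lambda|\le8d$. To see transitivity, add the two witnesses. The result has at most $16d$ nonzero rows, and its image has weight at most $2d$. By (5) it has at most $8d$ nonzero rows. The corresponding signs multiply. Therefore the matrix $(\tilde{\mathbb E}\chi_\varphi\chi_{\varphi'})$ is block diagonal, with blocks $ss^\top$ for sign vectors $s$, and so it is positive semidefinite.

Each nonempty event in the statement has the form $\partial\lambda(u)\ne e(\lambda)$, where $|\lambda|\le2$ and $\partial\lambda$ has weight two. Its indicator is

$$1-\frac1q\sum_{\theta\in\mathbb F_q}(-1)^{\operatorname{Tr}e(\theta\lambda)}\chi_{\partial(\theta\lambda)},$$

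on which $\tilde{\mathbb E}$ vanishes. ∎

### 2.4 The totally unimodular case

**Theorem 1.** *Let $p$ be sufficiently large, and let $1\le\rho\le p\exp(-50\sqrt{\log p\log\log p})$. There is a set $Q\subseteq\{0,1\}^p$, containing $\mathbf 0$ and $\mathbf 1$ and defined by a totally unimodular system of $O(p\log p)$ inequalities with integral right-hand side, such that every $\rho$-relaxation of $Z_Q$ has size at least $\exp((p/\rho)^{1/250})$.*

For this $Q$, each summand of $F_0$ has an ideal formulation of polynomial size by [23, Theorems 3 and 4].

*Proof.* Put $n=\lfloor(p/(4\rho))^{1/4}\rfloor$, so that $\log n\ge10\sqrt{\log p\log\log p}$. In §2.3 take $q=2$. Let $\kappa$ be least with $k=2^\kappa-1\ge2\log_2n$, and let the $\pi_j$ be the nonzero vectors of $\mathbb F_2^\kappa$.

**• The system.** Consider lists $\mathcal L_v\subseteq\mathbb F_2$, one per symbol, with $\sum_v|\mathcal L_v|\le kn$. Say that check $c$ *fits* the lists if some $\xi$ satisfies $\psi_{cj}(\xi)\in\mathcal L_{v(c,j)}$ for all $j$.

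For fixed $\xi$ these $k$ events are independent, and their probabilities average at most $1/2$. By the AM–GM inequality, $c$ fits with probability at most $2^{\kappa-k}\le1/m$. So $kn$ or more checks fit with probability at most $\binom m{kn}m^{-kn}\le1/(kn)!$. There are at most $4^{kn}$ families of lists. We can therefore fix a system for which the conclusion of Lemma 2 holds and

$$\text{fewer than }kn\text{ checks fit any lists of total size at most }kn. \tag{6}$$

We use only the checks as nodes, and restrict $\tilde{\mathbb E}$ to functions of their labels. Each check has $\omega=O(\log^3n)$ slots. Let $L=\lceil20\log p/\log n\rceil$. For large $p$,

$$(kn/m)^L\le n^{-L/20}\le\frac1p,\qquad L\log\omega\le\frac{84\log p\log\log p}{\log n}\le\log n .$$

Thus $\omega^L\le n$. Put $N_0=2m\omega+m^2\omega^2$ and $P=\lfloor(p-N_0)/(2\omega^L)\rfloor$. Then $p/(4n)\le P\le p$.

Draw $P$ tuples from $[m]^L$ uniformly and independently. A fixed set of at most $kn$ checks contains all entries of a given tuple with probability at most $1/p$. It therefore contains $m$ or more of the tuples with probability at most $1/m!$. Since $2^m/m!<1$, we can fix the tuples so that

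$$\text{every set of at most }kn\text{ checks contains fewer than }m\text{ tuples.} \tag{7}$$

Repeated tuples are counted separately. A *window* is one of the $P$ tuples together with a choice of one slot for each of its entries. There are $P\omega^L$ windows.

**• The constraints.** Introduce indicators $z_s^+,z_s^-$ for every slot $s$, indicators $z_W^+,z_W^-$ for every window $W$, and an indicator $z_{ss'}$ for every ordered pair of slots. Add fewer than $2n$ unconstrained indicators to reach exactly $p$. Define $Q$ by

$$z_W^+\le z_s^+,\quad z_W^-\le z_s^-\quad(s\in W),\qquad\qquad z_s^++z_{s'}^--z_{ss'}\le1\quad(\text{all }s,s').$$

There are at most $p(L+1)$ inequalities, and both $\mathbf 0$ and $\mathbf 1$ satisfy them. The columns of the $z_{ss'}$ are negated unit vectors. After deleting them and negating the columns of the minus variables, every row has one $1$ and one $-1$. Hence the matrix is totally unimodular.

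Let $b$ equal $1$ on the $z_W^+$, $-1$ on the $z_W^-$, and $0$ elsewhere. Then $n_0(z)\le N_0+2n\le n^{2.5}$ for all $z$.

**• Condition 1.** Fix a table $\sigma$. Let $s,s'$ be slots of checks $c,c'$ (possibly equal), with labels $\xi,\xi'$. A *conflict* between them is an index $j$ with $v(c,j)=v(c',j)$ and $\psi_{cj}(\xi)\ne\psi_{c'j}(\xi')$. Let the entry of $a_\sigma$ at $z_{ss'}$ be $p$ times the number of conflicts, and let all other entries vanish. Put $K=n^3$.

Let $z\in Q$. If $a_\sigma^\top z>0$, then $a_\sigma^\top z\ge p\ge\operatorname{gain}_b(z)$. Otherwise no active plus slot conflicts with an active minus slot.

In that case, let $\mathcal L_v^+$ collect the values $\psi_{cj}(\xi)$ with $v(c,j)=v$, over all active plus slots, where $c$ is the slot's check and $\xi$ its label. Define $\mathcal L_v^-$ in the same way. If both lists at $v$ are nonempty, they are the same singleton. So $|\mathcal L_v^+|+|\mathcal L_v^-|\le2$ for every $v$, and for one of the two signs the lists have total size at most $kn$.

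Every check with an active slot of that sign fits those lists. By (6) and (7), at most $m\omega^L\le mn$ windows of that sign are active. Now (3) gives

$$\operatorname{gain}_b(z)\le1+n^{2.5}+4mn\le K.$$

**• Conditions 2 and 3.** Given a selection, activate $z_s^\pm$ for the selected slots, $z_{ss'}$ for all pairs of selected slots, and $z_W^\pm$ for the windows made of selected slots. This defines $z_{x,\tau}\in Q$. Each tuple contributes one window of each sign, so $n_+=n_-=P$. Moreover $a_\sigma^\top z_{x,\tau}=\phi(\sigma(x)+\tau)$, where

$$\phi(u)=p\cdot\big|\{(c,c',j)\mid v(c,j)=v(c',j),\ \psi_{cj}(u_c)\ne\psi_{c'j}(u_{c'})\}\big| .$$

This function has degree at most two, and $\tilde{\mathbb E}\phi=0$ by Lemma 2. Also $\rho K\le p/(4n)\le P$ and $\rho(K+\max\phi)\le\rho(n^3+pm^2k)\le p^3$.

By Lemma 1, a $\rho$-relaxation of size $r$ satisfies $3(r+1)^2p^3\ge2^d$. Here $d=\Omega((p/\rho)^{1/200})$, while $\log p=o((p/\rho)^{1/250})$. The bound follows. ∎

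## 3 Special cases

We now turn to two families of constraints treated in [23]. They behave very differently.

### 3.1 Cardinality constraint

**Proposition 3.** *Let $p\ge2$, $s\in[p]$ and $Q=\{z\in\{0,1\}^p\mid\mathbf 1^\top z\le s\}$. For every integer $J\ge1$, the set $Z_Q$ has a conic quadratic $(1+2/J)$-relaxation of size $p^{O(J)}$.*

*Proof.* Apply the disjunctive formulation to the following sets, which cover $Z_Q$. For each $z\in Q$ with $\mathbf 1^\top z\le J$, take the part of $Z_Q$ with that value of $z$. For each integer $k$ with $J<k\le s$, take

$$R_k=\Big\{(z,\beta,t)\ \Big|\ z\in[0,1]^p,\ \mathbf 1^\top z=k,\ \sum_i\beta_i^2/z_i+(\mathbf 1^\top\beta)^2\le t\Big\}.$$

With $\rho=1+2/J$, it suffices to show that $(z,\beta,t)\in R_k$ implies $(z,\beta,\rho t)\in\operatorname{conv}Z_Q$. Coordinates with $z_i=0$ have $\beta_i=0$, and we discard them.

Put $W(z)=\operatorname{Diag}(z)-zz^\top/(k+1)$. Then

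$$W(z)^{-1}=\operatorname{Diag}(z)^{-1}+\mathbf 1\mathbf 1^\top,\qquad b^\top W(z)b=\min_y\Big\{y^2+\sum_iz_i(b_i-y)^2\Big\}.$$

By dependent rounding [20], there is a random binary vector $\zeta$ with mean $z$, exactly $k$ ones, and nonpositive covariances between distinct coordinates. Its covariance matrix $\Sigma$ satisfies $\Sigma\mathbf 1=\mathbf 0$, so it is a weighted graph Laplacian with diagonal at most $z$. Hence $\Sigma\preceq2\operatorname{Diag}(z)$. Applying this to $b-y\mathbf 1$ and minimizing over $y$ gives $\Sigma\preceq2W(z)$. Therefore

$$\bar W:=\mathbb E\,W(\zeta)=W(z)-\frac{\Sigma}{k+1}\succeq\frac1\rho W(z).$$

The random vector $W(\zeta)\bar W^{-1}\beta$ is supported on $\zeta$ and has mean $\beta$. On that support, $W(\zeta)$ is the inverse of $I+\mathbf 1\mathbf 1^\top$. So the expected value of $F_0$ at this vector is $\beta^\top\bar W^{-1}\beta\le\rho\,\beta^\top W(z)^{-1}\beta\le\rho t$. ∎

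### 3.2 Strong hierarchy constraints

Consider $N$ features and all their pairwise interactions, as in [23, §6.1]. There are $p=N(N+3)/2$ indicators, and

$$Q_{\rm sh}=\{z\in\{0,1\}^p\mid z_{ij}\le z_i,\ z_{ij}\le z_j\ \ \text{for }1\le i\le j\le N\}.$$

**Theorem 2.** *For all sufficiently large $N$, every $p^{1/600}$-relaxation of $Z_{Q_{\rm sh}}$ has size at least $\exp(p^{1/125})$.*

*Proof.* Put $n=\lfloor N^{5/6}\rfloor$, and let $q$ be the largest power of two not exceeding $n^{1/120}$. In §2.3 take $\kappa=3$ and $k=q^2$, with the $\pi_j$ the vectors whose first entry is $1$.

This time both checks and symbols are nodes. The numbers $g_i$ equal $g=O(q^3\log n)$ for checks and $g'=O(q\log n)$ for symbols. Put $P=mk$ and $\theta=\log(mq^3)$.

**• The system.** Let $\mu$ assign a number in $\{0,\dots,g'\}$ to each pair of a symbol and a label, and let $|\mu|$ be the sum of these numbers. Call check $c$ *heavy* if, for some $\xi\in\mathbb F_q^3$,

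$$\sum_j\mu\big(v(c,j),\psi_{cj}(\xi)\big)>\frac{2|\mu|}{nq}+g'\theta. \tag{8}$$

For fixed $\xi$, the summands are independent, lie in $[0,g']$, and have total mean $|\mu|/(nq)$. Since $e^y\le1+2y$ on $[0,1]$, the exponential Markov inequality bounds the probability of (8) by $e^{-\theta}$. So $c$ is heavy with probability at most $1/m$.

It follows that $knq$ or more checks are heavy with probability at most $1/(knq)!$. There are $(g'+1)^{knq}$ choices of $\mu$. We can thus fix a system for which the conclusion of Lemma 2 holds and every $\mu$ has fewer than $knq$ heavy checks.

**• The objective.** Assign a distinct feature to every slot. Reserve $\lceil\sqrt{2P}\rceil$ further features, and fix a set $\mathcal D$ of $P$ interactions among them. This uses $O(mq^6\log n)=o(N)$ features.

A *link* is an interaction between a slot of a check $c$ and a slot of one of its symbols $v(c,j)$. Let $b$ equal $1$ on links, $-1$ on $\mathcal D$, and $0$ elsewhere.

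Given a table $\sigma$, a link is *consistent* if its two labels satisfy the corresponding equation (4). A coordinate is *forbidden* unless it is a slot, a reserved feature, a member of $\mathcal D$, or a consistent link. Write the numbers of active check slots and active symbol slots as $mS_1(z)$ and $knS_2(z)$. Define $K=9P/\sqrt q$ and

$$a_\sigma^\top z=K\big(S_1(z)+S_2(z)\big)+p\cdot(\text{number of active forbidden coordinates}).$$

**• Condition 1.** Let $z\in Q_{\rm sh}$. By (3) we may assume that no forbidden coordinate is active. Let $\mu(v,\xi')$ count the active slots of symbol $v$ with label $\xi'$. These counts are at most $g'$, and $|\mu|=knS_2$.

By hierarchy, both ends of an active link are active. So an active slot of check $c$ with label $\xi$ meets at most as many active links as the left side of (8). Each heavy check has $gq^3$ slots, and each of these meets at most $kg'$ consistent links. Hence

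$$\frac{n_+(z)}P\le\frac{2S_1S_2}q+\frac{g'\theta}kS_1+\frac{knq^4gg'}m .$$

Here $g'\theta/k=O(q^{-1}\log^2n)$, and the last term is $O(q^{10}n^{-0.1}\log^2n)$. Both are at most $q^{-1/2}$ for large $n$. Also $n_-(z)\le P$, and

$$\min\{1,2S_1S_2/q\}\le\sqrt{2S_1S_2/q}\le(S_1+S_2)/\sqrt q .$$

It follows that

$$\min\{n_+,n_-\}\le\frac{2P}{\sqrt q}(1+S_1+S_2).$$

Finally,

$$1+n_0\le mS_1+knS_2+\sqrt{2P}+2\le \frac{P}{\sqrt q}(1+S_1+S_2).$$

So (3) yields $\operatorname{gain}_b(z)\le K(1+S_1+S_2)$, as required.

**• Conditions 2 and 3.** Given a selection, activate the selected slots, the $P$ links between them, the reserved features and $\mathcal D$. The resulting point lies in $Q_{\rm sh}$ and has $n_+=n_-=P$ and $S_1=S_2=1$. Its cost is $\phi(\sigma(x)+\tau)$, where

$$\phi(u)=2K+p\cdot(\text{number of equations (4) violated by }u).$$

This function has degree at most two, and $\tilde{\mathbb E}\phi=2K$ by Lemma 2. Since $\sqrt q=\Omega(p^{1/576})$, the value $\rho=p^{1/600}$ satisfies $3\rho K\le P$. Also $\rho(K+\max\phi)\le P+\rho pP\le p^3$.

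Lemma 1 now applies with $d=\Omega(p^{1/120})$, and the bound follows. ∎

In particular, Theorem 2 applies to the semidefinite relaxations tested in [23], and to every strengthening of them that has polynomial size and does not depend on the indicator costs.

## 4 A note on optimality gaps

The lower bounds are witnessed by least squares problems with nonnegative selection costs $a$:

$$\nu^*=\min\big\{\|b-\beta\|^2+(\mathbf 1^\top\beta)^2+a^\top z\ \big|\ z\in Q,\ \beta\circ(\mathbf 1-z)=\mathbf 0\big\}.$$

The empty model has value $\nu_0=\|b\|^2$. A set $R\supseteq Z_Q$ gives the bound $\nu_R=\nu_0+\inf_R\,(t-2b^\top\beta+a^\top z)$.

**Corollary 1.** *Take $Q$ and $\rho$ as in Theorem 1, or $Q=Q_{\rm sh}$ and $\rho=p^{1/600}$ as in Theorem 2. There is $b\in\{0,\pm1\}^p$ such that, for every $R\supseteq Z_Q$ smaller than the corresponding size bound, some $a\ge\mathbf 0$ gives*

$$\nu_0-\nu_R>\rho\,(\nu_0-\nu^*).$$

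*Proof.* Take $\sigma$ from Lemma 1 and $a=\rho a_\sigma$. Condition 1 and (2) give $\nu_0-\nu^*\le K$. Since $\ell_\sigma$ is negative somewhere on $R$, we have $\nu_0-\nu_R>\rho K$. ∎

Thus the relaxation overstates the possible improvement on the empty model by more than a factor $\rho$. The formulation may depend arbitrarily on $Q$ and $b$, but it must be chosen before $a$. The results do not cover cuts tailored to a given cost vector.

## 5 Conclusions

The two convex hull theorems of [23] cannot be combined into a small formulation with a useful guarantee for all constraints. For $F_0$ under totally unimodular constraints, the best worst-case factor at polynomial size lies between $p\exp(-50\sqrt{\log p\log\log p})$ and $O(p/\log p)$. A polynomial loss is already unavoidable under pairwise strong hierarchy, while a cardinality constraint permits any fixed accuracy.

The lower bounds are asymptotic, and we have not optimized their constants. The correct exponent for strong hierarchy remains open.

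## Appendix A. Proof of Proposition 2

Put $\eta=1/\Lambda\in(0,1]$ and $\alpha=1+\eta$. We use three known facts.

**(F1)** On positive semidefinite matrices, $X\mapsto X^\eta$ is monotone, and $X\mapsto\operatorname{tr}X^\alpha$ is convex with gradient $\alpha X^\eta$ [1].

**(F2)** For a random positive semidefinite matrix $X$, let $H(X)=\mathbb E\operatorname{tr}X^\alpha-\operatorname{tr}(\mathbb EX)^\alpha$. If $X$ is a function of independent finite random variables $\xi_1,\xi_2$, then $H(X)\le\mathbb EH(X\mid\xi_1)+\mathbb EH(X\mid\xi_2)$ [6, Theorems 1.3 and 1.5]. Combine this with the identity $H(X)=H(\mathbb E[X\mid\xi_i])+\mathbb EH(X\mid\xi_i)$ and use induction. For a function of independent $\xi_1,\dots,\xi_g$, we obtain

$$\sum_{x=1}^gH(\mathbb E[X\mid\xi_x])\le H(X). \tag{9}$$

**(F3)** For $\varphi:\Gamma\to\mathbb R$ with Fourier coefficients $\hat\varphi(\chi)$,

$$(\mathbb E\varphi^4)^{1/2}\le\sum_\chi\hat\varphi(\chi)^2\prod_{i\in\operatorname{supp}\chi}3\sqrt{|\Gamma_i|}. \tag{10}$$

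Here $\operatorname{supp}\chi$ is the set of nodes on which $\chi$ depends. This is the $(2,4)$-hypercontractive inequality, applied with parameter $3^{-1/2}|\Gamma_i|^{-1/4}$ on $\Gamma_i$ and tensorized [14, Chapter 10].

We first treat a single node $i$. Put $w_i=24\sqrt{|\Gamma_i|}$, so that $g_i\ge\alpha w_i^\alpha/\eta$. For a character $\chi$ of $\Gamma_i$, let $w(\chi)=1$ if $\chi$ is trivial and $w(\chi)=w_i$ otherwise. For $s\in\Gamma_i$, let $V_i(s)$ be the vertical stack of the blocks $\chi(s)w(\chi)^{-1/2}I$.

**Lemma 3.** *Let $G$ be a positive semidefinite matrix depending on a uniformly random map $\sigma_i:[g_i]\to\Gamma_i$. There are positive semidefinite matrices $G'_x$, $x\in[g_i]$, such that*

$$V_i(s)^\top G'_xV_i(s)=\mathbb E[G\mid\sigma_i(x)=s]\quad\text{for all }x,s,\qquad \mathbb E_x\operatorname{tr}(G'_x)^\alpha\le\mathbb E\operatorname{tr}G^\alpha .$$

*Proof.* Fix $x$. Write $G_s=\mathbb E[G\mid\sigma_i(x)=s]$ and $\bar G=\mathbb EG$. Let $C_\chi=\mathbb E_s\chi(s)G_s^{1/2}$, which is symmetric. Let $Y$ be the horizontal stack of the blocks $w(\chi)^{1/2}C_\chi$, and set $G'_x=Y^\top Y$. Then $YV_i(s)=G_s^{1/2}$, which gives the first assertion.

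Let $\Delta=\sum_{\chi\ne1}C_\chi^2$. Parseval's identity gives

$$\Delta\preceq\bar G,\qquad \Delta\preceq\mathbb E_s\big(G_s^{1/2}-\bar G^{1/2}\big)^2,\qquad YY^\top=\bar G+(w_i-1)\Delta\preceq w_i\bar G .$$

The matrices $G'_x$ and $YY^\top$ have the same nonzero eigenvalues. By (F1),

$$\operatorname{tr}(G'_x)^\alpha-\operatorname{tr}\bar G^\alpha\le\alpha(w_i-1)\big\langle(YY^\top)^\eta,\Delta\big\rangle\le\alpha w_i^\alpha\,\mathbb E_s\big\langle\bar G^\eta,(G_s^{1/2}-\bar G^{1/2})^2\big\rangle. \tag{11}$$

For $y>0$ we have $y^\alpha\ge y+\eta y\log y$ and $y\log y\ge2y-2\sqrt y$. Hence $y^\alpha-1-\alpha(y-1)\ge\eta(\sqrt y-1)^2$. By homogeneity and continuity,

$$\eta\,\mu^\eta(\sqrt\lambda-\sqrt\mu)^2\le\lambda^\alpha-\mu^\alpha-\alpha\mu^\eta(\lambda-\mu)\qquad(\lambda,\mu\ge0).$$

Take orthonormal eigenbases of $G_s$ and $\bar G$. Apply this inequality to each eigenvalue $\lambda$ of $G_s$ and each eigenvalue $\mu$ of $\bar G$, multiply by the squared inner product of their eigenvectors, and sum. The result is

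$$\eta\big\langle\bar G^\eta,(G_s^{1/2}-\bar G^{1/2})^2\big\rangle\le\operatorname{tr}G_s^\alpha-\operatorname{tr}\bar G^\alpha-\alpha\langle\bar G^\eta,G_s-\bar G\rangle .$$

The last term has mean zero over $s$. So the right side of (11) is at most $g_i\,H(\mathbb E[G\mid\sigma_i(x)])$. Averaging over $x$ and using (9) gives

$$\mathbb E_x\operatorname{tr}(G'_x)^\alpha\le\operatorname{tr}\bar G^\alpha+H(G)=\mathbb E\operatorname{tr}G^\alpha .\qquad∎$$

*Proof of Proposition 2.* The factorization implies $f\ge0$. The case $f=0$ is trivial, so assume $\max f=1$.

**• Rescaling.** We first bound the factors (compare [4]). Restrict all matrices to the range of $\sum B_{x,\tau}$, which does not increase $r$. Choose $B^*$ of maximum determinant in the convex hull of the $B_{x,\tau}$. Apply a congruence to the $B_{x,\tau}$, and the dual one to the $A_\sigma$, so that $B^*=I$. First-order optimality gives $\operatorname{tr}B_{x,\tau}\le r$. Also $\operatorname{tr}A_\sigma=\langle A_\sigma,B^*\rangle\le1$. Thus $\|B_{x,\tau}\|_F\le r$ and $\operatorname{tr}A_\sigma^\alpha\le1$.

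**• A factor with a small Fourier tail.** Starting from $A_\sigma$, apply Lemma 3 to the nodes $1,\dots,M$ in turn. At step $i$, hold $x_1,\dots,x_{i-1}$ and $\sigma_{i+1},\dots,\sigma_M$ fixed. This produces positive semidefinite matrices $G_x$ with $\mathbb E_x\operatorname{tr}G_x^\alpha\le1$ and

$$A_x(s):=\mathbb E[A_\sigma\mid\sigma(x)=s]=V(s)^\top G_xV(s)\qquad(s\in\Gamma).$$

Here $V(s)$ stacks the blocks $\chi(s)w(\chi)^{-1/2}I_r$ over all characters of $\Gamma$, and $w(\chi)=\prod_{i\in\operatorname{supp}\chi}w_i$.

Fix $x$ with $\operatorname{tr}G_x^\alpha\le1$. Write $G_x=Y^\top Y$, with column blocks $Y_\chi$, and put

$$\Phi(s)=\sum_\chi\chi(s)w(\chi)^{-1/2}Y_\chi .$$

Then $\Phi(s)^\top\Phi(s)=A_x(s)$, so $\|\Phi(s)\|_F\le1$.

A principal submatrix of $G_x$ of order $\nu$ has trace at most the sum of the $\nu$ largest eigenvalues of $G_x$. By Hölder's inequality, this is at most $\nu^{1-1/\alpha}\le\nu^\eta$. At most $2^{\Lambda j}$ characters have support of size $j$. Therefore

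$$\sum_{|\operatorname{supp}\chi|=j}\|Y_\chi\|_F^2\le(r2^{\Lambda j})^\eta\le r2^j .$$

Split $\Phi=\Phi_0+\Phi_1$, where $\Phi_0$ contains the characters with support of size at most $d$. Apply (10) to each entry of $\Phi_1$ and use the triangle inequality in $L^2$. Since $3\sqrt{|\Gamma_i|}/w_i=1/8$,

$$\big(\mathbb E\|\Phi_1\|_F^4\big)^{1/2}\le\sum_{j>d}8^{-j}\,r2^j\le r4^{-d}.$$

The error $T=A_x-\Phi_0^\top\Phi_0$ equals $\Phi^\top\Phi_1+\Phi_1^\top\Phi-\Phi_1^\top\Phi_1$. Hence

$$\big(\mathbb E\|T\|_F^2\big)^{1/2}\le2\sqrt r\,2^{-d}+r4^{-d}\le3r2^{-d}. \tag{12}$$

**• Applying the pseudo-expectation.** Write $B(\tau)=B_{x,\tau}$. For all $u,\tau\in\Gamma$ we have $f(u)=\langle A_x(u+\tau),B(\tau)\rangle$. Averaging over $\tau$ gives $f=f_0+f_1$, where

$$f_0(u)=\mathbb E_\tau\big\|\Phi_0(u+\tau)B(\tau)^{1/2}\big\|_F^2,\qquad f_1(u)=\mathbb E_\tau\langle T(u+\tau),B(\tau)\rangle .$$

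The function $f_0$ is a sum of squares of functions of degree at most $d$, so $\tilde{\mathbb E}f_0\ge0$. It also follows that $f_1=f-f_0$ has degree at most $2d$.

Since $f_1$ is a convolution, $\hat f_1(\chi)=\langle\hat T(\chi),\hat B(\chi)\rangle$. Cauchy–Schwarz, Parseval and (12) give

$$\sum_\chi|\hat f_1(\chi)|\le3r^22^{-d}.$$

A character of degree at most $2d$ is a product $\chi_1\chi_2$ of two characters of degree at most $d$. From $\tilde{\mathbb E}(\chi_1\pm\chi_2)^2\ge0$ we get $|\tilde{\mathbb E}\chi_1\chi_2|\le1$. Therefore $\tilde{\mathbb E}f\ge\tilde{\mathbb E}f_1\ge-3r^22^{-d}$. ∎
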